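# SHARP ADDITIVE BOUNDS FOR THE RECURSIVE LEAST SQUARES ALGORITHM: THE EXACT LEADING COEFFICIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard additive bound for recursive least squares (RLS) multiplies a log-determinant by the algorithm's own largest squared error, which can be unbounded even on bounded data. We replace this factor by quantities that depend only on the input and the noise, and prove matching lower bounds. Under cumulative energy constraints, we compute the worst-case regret on every input and show that no algorithm improves on RLS. Under an amplitude constraint $\sigma$, we determine the worst-case regret of RLS on every input, up to a factor depending only on the dimension $d$ and a transient. For stationary inputs we show that it equals $(\kappa+o(1))\sigma^2\ln N$, and we identify $\kappa$. For Gaussian inputs $d<\kappa<d+4/\pi$, while no algorithm has a coefficient below $d$.

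***Index Terms*—** Adaptive filtering, Recursive least squares, Online regression, Minimax regret

## 1. INTRODUCTION

RLS is a basic tool of adaptive filtering, known in machine learning as online ridge regression. Its $\mathcal H^\infty$ analysis bounds the ratio of error energy to noise energy [2]. Crammer, Kulesza and Dredze [1, Thm. 5] bound the difference instead (see also [3, Thm. 11.7]). With regularization $\lambda$, and with the determinant normalized by its initial value, their result is

$$\mathcal L^{(N)}\le \mathcal V^{(N)}+\lambda\|u\|^2+A\,\ln\det\Big(I+\frac1\lambda\sum_{i\le N}x_ix_i^\top\Big). \tag{1}$$

Here $\mathcal L^{(N)}$ is the loss of RLS, $\mathcal V^{(N)}$ is the noise energy relative to a filter $u$, and $A$ is the largest squared error of RLS. They ask for a smaller and better controlled coefficient than $A$.

Most progress has come from changing the algorithm. The Vovk–Azoury–Warmuth forecaster replaces $A$ by the largest squared output [4, 5]. The reweighted algorithm of Moroshko and Crammer [6] replaces it by a multiple of the largest squared noise, provided the regularization exceeds every squared input norm. Pai and Zheng [7] replace it by the squared error of a supplied hint.

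Less is known about RLS itself. On bounded inputs, the ratio of its loss to the best regularized loss tends to one when these diverge [8]. Its regret is sublinear on marginally stable systems with adversarial noise [9]. Exact logarithmic asymptotics are known for stochastic data [10], and plug-in predictors of this kind can have suboptimal constants [11]. To our knowledge, the worst-case coefficient for RLS has not been determined.

We give three bounds for the unmodified algorithm. The first contains (1), removes $A$, and is exactly minimax among all algorithms under energy constraints. The second characterizes the inputs on which bounded noise can cause large regret. The third, our main result, gives the smallest constant that can asymptotically replace $A$ on a stationary input. For white Gaussian input it lowers the worst-case guarantee from order $\ln^2N$ to order $\ln N$, with the exact constant. We close with examples.

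## 2. RECURSIVE LEAST-SQUARES

On round $i$ the algorithm receives $x_i\in\mathbb R^d$, predicts, and observes $y_i\in\mathbb R$. The version in [1] has parameters $a$ and $r$, but its predictions depend only on $\lambda=r/a$. We use the form in Fig. 1.

> **Parameter:** $\lambda>0$. **Initialize:** $w_0=0$, $P_0=I/\lambda$.
>
> **For** $i=1,2,\dots$
> - Predict $w_{i-1}^\top x_i$ and observe the error $\ell_i=y_i-w_{i-1}^\top x_i$.
> - Set $P_i^{-1}=P_{i-1}^{-1}+x_ix_i^\top$ and $w_i=w_{i-1}+\ell_iP_ix_i$.

**Fig. 1.** RLS with a single parameter.

For $u\in\mathbb R^d$, call $v_i=y_i-u^\top x_i$ the noise. The vector $w_i$ minimizes $\lambda\|u\|^2+\sum_{j\le i}v_j^2$ over $u$. We denote the minimum by $J_i$, with $J_0=0$. Explicitly,

$$w_i=P_i\sum_{j\le i}x_jy_j,\qquad w_i-u=P_i\Big(\sum_{j\le i}x_jv_j-\lambda u\Big). \tag{2}$$

We describe the input through

$$\chi_i=x_i^\top P_{i-1}x_i,\qquad h_i=x_i^\top P_ix_i=\frac{\chi_i}{1+\chi_i},\qquad \chi_i^*=\max_{i\le j\le N}\chi_j . \tag{3}$$

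The log-determinant in (1) equals $\sum_i\ln(1+\chi_i)$, which is at least $\sum_ih_i$.

## 3. ANALYSIS

Let $\mathcal L^{(N)}=\sum_{i\le N}\ell_i^2$ and $\mathcal V^{(N)}=\sum_{i\le N}v_i^2$. The *regret* of an algorithm is its cumulative squared error minus $J_N$. For RLS we write $\mathcal R^{(N)}=\mathcal L^{(N)}-J_N$. Since (1) holds for all $u$, it is a bound on $\mathcal R^{(N)}$. We make no statistical assumption on the noise, which may depend on the entire input.

We use a known identity ([8, Thm. 1]; see also [1, Lemma 1]).

**Lemma 1** *For all data and all $N$, $J_N=\sum_{i\le N}\ell_i^2/(1+\chi_i)$.*

It follows that $\mathcal R^{(N)}$ is nondecreasing in $N$, with

$$\mathcal R^{(N)}=\sum_{i\le N}h_i\ell_i^2=\sum_{i\le N}\chi_i(J_i-J_{i-1}). \tag{4}$$

Expanding the regularized objective about its minimizer also gives

$$\mathcal L^{(N)}-\mathcal V^{(N)}=\mathcal R^{(N)}+\lambda\|u\|^2-(w_N-u)^\top P_N^{-1}(w_N-u). \tag{5}$$

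### 3.1. First Bound

We begin with a bound in terms of noise energy.

**Theorem 2** *For all data, all $u$, and all $c_1\ge\dots\ge c_N\ge0$,*

$$\mathcal L^{(N)}\le\mathcal V^{(N)}+(1+c_1)\lambda\|u\|^2+\sum_ic_iv_i^2+A\sum_i\frac{(\chi_i-c_i)_+}{1+\chi_i}. \tag{6}$$

*In particular,*

$$\mathcal L^{(N)}\le\mathcal V^{(N)}+(1+\chi_1^*)\lambda\|u\|^2+\sum_i\chi_i^*v_i^2. \tag{7}$$

**Proof:** Put $b_i=J_i-J_{i-1}$. Lemma 1 gives $0\le b_i\le A/(1+\chi_i)$, so

$$\chi_ib_i\le c_ib_i+A\frac{(\chi_i-c_i)_+}{1+\chi_i}.$$

Set $c_{N+1}=B_0=0$. For any numbers $B_i\ge J_i$, summation by parts yields

$$\sum_ic_ib_i=\sum_i(c_i-c_{i+1})J_i\le\sum_i(c_i-c_{i+1})B_i=\sum_ic_i(B_i-B_{i-1}). \tag{8}$$

Take $B_i=\lambda\|u\|^2+\mathcal V^{(i)}$ for $i\ge1$, and apply (4) and (5). This proves (6), and $c_i=\chi_i^*$ gives (7). ∎

Both bounds of [1] are special cases. The choice $c_i=0$ gives (1). If $\|x_i\|\le X$, the choice $c_i=X^2/\lambda$ gives the multiplicative bound [1, Thm. 2]. The weights $\chi_i^*$ are optimal in the following sense.

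**Theorem 3** *Fix any inputs and any $0=B_0\le B_1\le\dots\le B_N$. Over the output sequences satisfying $J_i\le B_i$ for all $i$, the largest regret of RLS is exactly*

$$\sum_i\chi_i^*(B_i-B_{i-1}).$$

*No algorithm has smaller worst-case expected regret, even if it knows the inputs and the $B_i$ in advance.*

**Proof:** The upper bound follows from (4) and (8) with $c_i=\chi_i^*$.

For the lower bound, choose $k(j)\ge j$ with $\chi_{k(j)}=\chi_j^*$, and put $b_i=\sum_{j:k(j)=i}(B_j-B_{j-1})$. With independent uniform signs $\varepsilon_i$, generate

$$y_i=w_{i-1}^\top x_i+\varepsilon_i\sqrt{(1+\chi_i)b_i}.$$

By Lemma 1, $J_i=\sum_{j:k(j)\le i}(B_j-B_{j-1})\le B_i$. By (4), RLS has the stated regret for every choice of signs. Its prediction is the conditional mean of $y_i$, so no algorithm has smaller expected loss. ∎

Exact minimax strategies for box and ellipsoid constraints on the outputs were found in [12], using advance knowledge of the inputs. In Theorem 3 one causal algorithm is minimax for all inputs and all budgets at once.

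### 3.2. Second Bound

We now constrain the amplitude, $|v_i|\le\sigma$. The relevant function of the input is

$$K^{(N)}=\sum_{i\le N}h_i\Big(1+\sum_{j<i}|x_i^\top P_{i-1}x_j|\Big)^2. \tag{9}$$

The bracket is the largest error that unit noise can cause on round $i$. Different rounds call for different noise signs. We show that one noise sequence nevertheless attains a fraction of (9) that does not depend on $N$.

The tool is a time-varying analogue of the comparison of peak and RMS gains by Boyd and Doyle [13]. Its rank-one case is a discrete form of Muckenhoupt's weighted Hardy inequality [14]. Write $|T|$ for the entrywise absolute value, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_*$ for the sum of the singular values.

**Lemma 4** *Let $T$ be lower triangular, and let $T^{[p]}$ be its submatrix with rows $i\ge p$ and columns $j\le p$. Then $\big\||T|\big\|\le2\max_p\|T^{[p]}\|_*$.*

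**Proof:** It suffices to bound $g^\top|T|f$ for unit vectors $f,g$ with positive entries. Partition $[0,1)$ into consecutive intervals $I_i$ of lengths $g_i^2$, and also into consecutive intervals $I'_j$ of lengths $f_j^2$. For $s\in[0,2]$, let $O^s_{ij}$ be the length of $I_i\cap(s-I_j')$. Then

$$\sum_jO^s_{ij}\le g_i^2,\qquad\sum_iO^s_{ij}\le f_j^2,\qquad\int_0^2O^s_{ij}\,ds=g_i^2f_j^2.$$

Define $Z^s_{ij}=\operatorname{sign}(T_{ij})O^s_{ij}/(g_if_j)$, with $\operatorname{sign}0=0$. By Cauchy–Schwarz,

$$|\alpha^\top Z^s\beta|^2\le\Big(\sum_{i,j}O^s_{ij}\frac{\alpha_i^2}{g_i^2}\Big)\Big(\sum_{i,j}O^s_{ij}\frac{\beta_j^2}{f_j^2}\Big)\le\|\alpha\|^2\|\beta\|^2,$$

so $\|Z^s\|\le1$.

Let $(i,j)$ and $(i',j')$ index nonzero entries of $Z^s$. If $i'\le i$, then $j'\le i'\le i$. If $i'>i$, the ordering of the intervals gives $j'\le j\le i$. Thus $Z^s$ is supported in the block of $T^{[p]}$, where $p$ is its first nonzero row. By duality of the two norms, $\sum_{i,j}T_{ij}Z^s_{ij}\le\max_p\|T^{[p]}\|_*$. The integral of the left side over $[0,2]$ is $g^\top|T|f$. ∎

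**Theorem 5** *For every input sequence, every $u$, and every $\sigma>0$,*

$$\frac{\sigma^2K^{(N)}}{2\pi(d+1)^2}\le\max_{|v_i|\le\sigma}\mathcal R^{(N)}\le\Big(\sigma\sqrt{K^{(N)}}+\sqrt{\lambda\chi_1^*}\,\|u\|\Big)^2 .$$

**Proof:** By (2) and (4), $\mathcal R^{(N)}=\|Ty\|^2$. Here $T$ is lower triangular, with $T_{ii}=\sqrt{h_i}$ and $T_{ij}=-\sqrt{h_i}\,x_i^\top P_{i-1}x_j$ for $j<i$. Also $K^{(N)}=\big\||T|\mathbf 1\big\|^2$.

Write $y=y^0+v$ with $y_i^0=u^\top x_i$. On the outputs $y^0$ we have $J_N\le\lambda\|u\|^2$, so (4) gives $\|Ty^0\|^2\le\chi_1^*\lambda\|u\|^2$. The triangle inequality proves the upper bound.

For the lower bound, let $\Gamma=\max_{v\in\{\pm1\}^N}\|Tv\|^2$. One of $\|T(y^0\pm v)\|$ is at least $\|Tv\|$, so the worst-case regret is at least $\sigma^2\Gamma$. We use the $\pi/2$ theorem [15] in its dual form: for $Q\succeq0$,

$$\inf\{\operatorname{tr}D:\ D\text{ diagonal},\ D\succ Q\}\le\frac\pi2\max_{v\in\{\pm1\}^N}v^\top Qv .$$

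Take a diagonal $D\succ T^\top T$ and put $S=TD^{-1/2}$, so that $\|S\|\le1$. Apart from the entry $(p,p)$, the block $S^{[p]}$ agrees with a matrix of rank at most $d$. Hence $\|S^{[p]}\|_*\le d+1$, and Lemma 4 gives

$$K^{(N)}=\big\||S|D^{1/2}\mathbf 1\big\|^2\le4(d+1)^2\operatorname{tr}D .$$

Taking the infimum over $D$ yields $K^{(N)}\le2\pi(d+1)^2\Gamma$. ∎

If $\|x_i\|\le X$, then $\lambda\chi_1^*\le X^2$. On a bounded input, RLS therefore has $O(\ln N)$ worst-case regret under bounded noise *if and only if* $K^{(N)}=O(\ln N)$.

### 3.3. Third Bound

We next find the exact constant for inputs that have a limiting distribution.

**Assumption (S).** There is a random vector $x$ with $\mathbb E\|x\|^4<\infty$ and $\Sigma=\mathbb E\,xx^\top\succ0$ such that $\frac1N\sum_{i\le N}f(x_i)\to\mathbb Ef(x)$ for every continuous $f$ of size $O(1+\|x\|^4)$.

This is a property of an individual sequence. By the ergodic theorem, it holds almost surely for stationary ergodic inputs with these moments, including tapped delay lines.

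Put $z=\Sigma^{-1/2}x$, $q=\|z\|^2$ and $M=\mathbb E[q\,zz^\top]$, and define $z_i,q_i$ from $x_i$ in the same way. For $\theta,p\in\mathbb R^d$ let

$$H(\theta,p)=d+\theta^\top M\theta-p^\top\theta+\mathbb E\big|(p-2q\theta)^\top z\big|, \tag{10}$$

$$\kappa=\inf_{\Phi\in C^2(\mathbb R^d)}\ \max_{\|\theta\|\le1}H\big(\theta,\nabla\Phi(\theta)\big). \tag{11}$$

The choice $\Phi=0$ shows that $\kappa$ is finite. Corollary 8 reduces (11) to a scalar minimization for a family that includes all centered Gaussian inputs.

Our argument follows RLS in logarithmic time, as in the ODE method [16], but treats the noise as a control. The form of (11) and the smoothing step below are borrowed from the theory of critical values of Hamiltonians [17]. We first need an averaging lemma.

**Lemma 6** *Assume (S) and fix $t,C>0$. Let $f(\theta,z)$ be continuous. On $\|\theta\|\le2$, let both $|f|$ and its Lipschitz constant in $\theta$ be at most $C(1+\|z\|^4)$. Then, as $n\to\infty$,*

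$$\sum_{n<i\le e^tn}\frac{f(\xi_{i-1},z_i)-\mathbb Ef(\xi_{i-1},z)}{i}\to0,$$

*uniformly over sequences with $\|\xi_i\|\le2$ and $\|\xi_i-\xi_{i-1}\|\le C(1+q_i)/i$.*

**Proof:** Split the window into $k$ blocks of logarithmic length $t/k$. For a fixed continuous $g=O(1+\|z\|^4)$, (S) and summation by parts show that the sum of $g(z_i)/i$ over a block tends to $(t/k)\mathbb Eg(z)$. In particular, $\xi_i$ moves by at most $O(1/k)+o(1)$ within a block.

Replace $\xi_{i-1}$ throughout each block by one nearby point of a fixed finite $1/k$-net of the ball. This changes the whole sum by $O(1/k)+o(1)$. The new sum tends to zero for each of the finitely many choices of net points. Now let $k\to\infty$. ∎

**Theorem 7** *Assume (S), and fix $\lambda,\sigma>0$. Uniformly for $u$ in any bounded set, RLS satisfies*

$$\max_{|v_i|\le\sigma}\big(\mathcal L^{(N)}-\mathcal V^{(N)}\big)=(\kappa+o(1))\,\sigma^2\ln N .$$

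*The same formula holds for $\max_{|v_i|\le\sigma}\mathcal R^{(N)}$.*

**Proof:** By scaling, take $\sigma=1$. All error terms below are uniform in $u$ and in the noise. By (S), $\tilde P_i:=\Sigma^{1/2}P_i\Sigma^{1/2}=(I+o(1))/i$, and so $h_i=(1+o(1))q_i/i$.

Let $\theta_i=\Sigma^{1/2}(w_i-u)$. From (2), Cauchy–Schwarz, and $\frac1i\sum_{j\le i}z_jz_j^\top\to I$,

$$\theta_i=\frac1i\sum_{j\le i}z_jv_j+o(1),\qquad\|\theta_i\|\le1+o(1). \tag{12}$$

Moreover $\ell_i=v_i-\theta_{i-1}^\top z_i$, and $\theta_i-\theta_{i-1}=\ell_i\tilde P_iz_i$ has norm $O((1+q_i)/i)$. We write $\eta_i$ for any term of size $o(1)(1+q_i^2)/i$. By (S), such terms sum to $o(\ln N)$.

*Step 1: the upper bound.* Fix $\Phi\in C^2$. Taylor's theorem and $|v_i|\le1$ give

$$h_i\ell_i^2+\Phi(\theta_i)-\Phi(\theta_{i-1})=\frac{q_i\ell_i^2+\ell_i\nabla\Phi(\theta_{i-1})^\top z_i}{i}+\eta_i\le\frac{f(\theta_{i-1},z_i)}{i}+\eta_i,$$

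where

$$f(\theta,z)=q+q(\theta^\top z)^2-(\theta^\top z)\,\nabla\Phi(\theta)^\top z+\big|(\nabla\Phi(\theta)-2q\theta)^\top z\big|.$$

Note that $\mathbb Ef(\theta,z)=H(\theta,\nabla\Phi(\theta))$. Sum over the windows $(e^k,e^{k+1}]$ that meet $[1,N]$, applying Lemma 6 to each. The terms in $\Phi$ telescope to $O(1)$. By (4), (12) and continuity of $H$,

$$\mathcal R^{(N)}\le\Big(\max_{\|\theta\|\le1}H(\theta,\nabla\Phi(\theta))+o(1)\Big)\ln N .$$

Since $\Phi$ is arbitrary, this and (5) prove both upper bounds.

*Step 2: a periodic strategy for the noise.* Call a continuous map $m:\mathbb R^d\to[-1,1]$ a *rule*. Define

$$a_m=\mathbb E[m(z)z],\qquad f_m(\theta,z)=q\big(1-2m(z)\theta^\top z+(\theta^\top z)^2\big),\qquad F_m(\theta)=\mathbb Ef_m(\theta,z).$$

Then $\|a_m\|\le1$. Approximating the sign of $(p-2q\theta)^\top z$ by rules shows that

$$H(\theta,p)=\sup_m\big\{F_m(\theta)+p^\top(a_m-\theta)\big\}. \tag{13}$$

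Fix $\gamma<\kappa$. A *schedule* is a piecewise constant choice of rules $m_\tau$, with finitely many pieces, on an interval $(0,t]$. From a starting point $\vartheta_0=\theta$ it defines a path and a gain,

$$\dot\vartheta_\tau=a_{m_\tau}-\vartheta_\tau,\qquad G(\theta)=\int_0^t\big(F_{m_\tau}(\vartheta_\tau)-\gamma\big)\,d\tau .$$

The path stays in the ball of radius $\max(1,\|\theta\|)$. Two paths under the same schedule approach each other at rate $e^{-\tau}$. The functions $F_m$ are Lipschitz on each ball, uniformly in $m$. Hence $G$ is Lipschitz on each ball, with a constant independent of the schedule and of its length.

Let $\Phi(\theta)$ be the supremum of $G(\theta)$ over all schedules, and suppose that $\Phi(0)<\infty$. Then $\Phi$ is finite and locally Lipschitz, hence differentiable almost everywhere. Placing a rule $m$ for time $\epsilon$ before an arbitrary schedule gives

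$$\Phi(\theta)\ge\int_0^\epsilon\big(F_m(\vartheta_\tau)-\gamma\big)d\tau+\Phi(\vartheta_\epsilon).$$

Letting $\epsilon\to0$ and using (13), we get $H(\theta,\nabla\Phi(\theta))\le\gamma$ almost everywhere.

Convolve $\Phi$ with a smooth probability density supported in the ball of radius $\delta$, and call the result $\Phi_\delta$. The function $H$ is continuous and is convex in $p$, and $\nabla\Phi$ is locally bounded. Jensen's inequality therefore gives $H(\theta,\nabla\Phi_\delta(\theta))\le\gamma+o(1)$ uniformly on the unit ball as $\delta\to0$. This contradicts $\gamma<\kappa$.

Thus $\Phi(0)=\infty$. By the uniform Lipschitz bound, some schedule has $G>0$ on the whole unit ball. Repeat it periodically, starting from $\vartheta_0=0$. The resulting path satisfies

$$\int_0^sF_{m_\tau}(\vartheta_\tau)\,d\tau\ge\gamma s-O(1). \tag{14}$$

*Step 3: the lower bound on the regret.* Draw independent $v_i\in\{\pm1\}$ with means $m_{\ln i}(z_i)$. By (12),

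$$\mathbb E\theta_i=\frac1i\sum_{j\le i}m_{\ln j}(z_j)z_j+o(1)=\frac1i\int_1^ia_{m_{\ln s}}\,ds+o(1)=\vartheta_{\ln i}+o(1).$$

For the middle equality, the indices $j\le\epsilon i$ contribute $O(\epsilon)$. The remaining indices form a bounded number of intervals, each using one of finitely many rules, and (S) gives an error $o(i)$ in the sum over each interval.

Since $v_i$ is independent of $\theta_{i-1}$, Jensen's inequality gives

$$\mathbb E\,h_i\ell_i^2\ge\frac1i\,f_{m_{\ln i}}\big(\vartheta_{\ln(i-1)},z_i\big)+\eta_i .$$

Apply Lemma 6 on each piece of the periodic schedule, with $\xi_i=\vartheta_{\ln i}$. The resulting sums are Riemann sums for (14), so $\mathbb E\mathcal R^{(N)}\ge(\gamma-o(1))\ln N$. As $\gamma<\kappa$ is arbitrary, the formula for the regret follows.

*Step 4: the lower bound on $\mathcal L^{(N)}-\mathcal V^{(N)}$.* Let $\psi(z)=z/(1+\|z\|)$, and let $\nu>0$ be the least eigenvalue of $\mathbb E[z\psi(z)^\top]$. Put $n=\lfloor\delta N\rfloor$. Up to round $n$, use noise that maximizes $\mathcal R^{(n)}$. Afterwards use $v_i=\psi(z_i)^\top b$, where

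$$b=-\Big(\sum_{n<i\le N}z_i\psi(z_i)^\top\Big)^{-1}\sum_{i\le n}z_iv_i .$$

Then $\|b\|\le\delta/((1-\delta)\nu)+o(1)$, so this noise is admissible for a small fixed $\delta$ and all large $N$. It satisfies $\sum_{i\le N}x_iv_i=0$. By (2), the quadratic form in (5) equals $\lambda^2u^\top P_Nu\le\lambda\|u\|^2$. Hence

$$\mathcal L^{(N)}-\mathcal V^{(N)}\ge\mathcal R^{(N)}\ge\mathcal R^{(n)}=(\kappa+o(1))\ln N. \qquad ∎$$

Under (S) the log-determinant is $d\ln N+O(1)$. The smallest constant that can asymptotically replace $A$ in (1) is therefore exactly $\sigma^2\kappa/d$. It does not depend on $u$ or $\lambda$. We now evaluate it.

**Corollary 8**

*(a) Always $\kappa\ge d$, with equality if and only if $Mz=qz$ almost surely.*

*(b) If the law of $z$ is invariant under orthogonal maps, then, for any unit vector $\omega$,*

$$\kappa=d+\min_{\beta>\mu/2}\frac{\Delta(\beta)^2}{2\beta-\mu},\qquad\mu=\frac{\mathbb Eq^2}{d},\qquad\Delta(\beta)=\mathbb E\big|(q-\beta)\,\omega^\top z\big| .$$

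*(c) If $x$ is a centered Gaussian vector, and $Y$ is chi-squared with $d+1$ degrees of freedom, then*

$$\kappa=d+\frac2\pi\min_{\beta>d/2+1}\frac{(\mathbb E|Y-\beta|)^2}{2\beta-d-2}. \tag{15}$$

*In this case $0<\kappa-d<4/\pi$, and $\kappa-d\to8/\pi^2$ as $d\to\infty$.*

**Proof:** (a) We have $H(0,p)\ge d$ for all $p$. If $Mz=qz$, then $\Phi(\theta)=\theta^\top M\theta$ gives $H=d-\theta^\top M\theta\le d$.

Otherwise there is a unit vector $\omega$ for which $q\,\omega^\top z$ is not almost surely linear in $z$, because $q\,\omega^\top z=b^\top z$ forces $b=M\omega$. This variable and the coordinates of $z$ are then linearly independent in $L^1$. So for some $\rho\in(0,1]$ we have $\mathbb E|(b-q\omega)^\top z|\ge\rho(1+\|b\|)$ for all $b$. By (10), $H(\rho\omega,2\rho b)\ge d+2\rho^2$ for all $b$, and hence $\kappa>d$.

(b) Here $M=\mu I$. The minimum, call it $c$, is attained at some $\beta_*>\mu/2$. Indeed, $\Delta$ grows linearly, and $\Delta(\mu/2)>0$ because $\mathbb E[(q-\mu/2)(\omega^\top z)^2]=\mu/2$. For $\rho\ge0$,

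$$H(\rho\omega,2\beta\rho\omega)=d-(2\beta-\mu)\rho^2+2\rho\Delta(\beta). \tag{16}$$

Taking $\Phi(\theta)=\beta_*\|\theta\|^2$ and maximizing over $\rho$ gives $\kappa\le d+c$.

For the converse, by (a) we may assume $c>0$. The convex function $\Delta$ lies above $\sqrt{c(2\beta-\mu)}$ and touches it at $\beta_*$. The slope of the latter there, $\rho_*=\Delta(\beta_*)/(2\beta_*-\mu)$, is thus a subgradient of $\Delta$. In particular $0<\rho_*\le\mathbb E|\omega^\top z|\le1$. By convexity and symmetry, $H(\rho_*\omega,p)$ is minimized by some $p$ parallel to $\omega$. By the subgradient property, (16) with $\rho=\rho_*$ is minimized over real $\beta$ at $\beta_*$, where it equals $d+c$. Hence $\kappa\ge d+c$.

(c) Here $\mu=d+2$, and $q$ is chi-squared and independent of the direction of $z$. Weighting its density by $\sqrt q$ adds one degree of freedom. Thus $\Delta(\beta)=\sqrt{2/\pi}\,\mathbb E|Y-\beta|>0$, which gives (15). At $\beta=d+2$ we have $\mathbb E(Y-\beta)^2=2d+3$, so $\kappa-d<4/\pi$.

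For the limit, put $s=\sqrt{2d+2}$ and $g(\beta)=\mathbb E|Y-\beta|/s$. By the central limit theorem and uniform integrability, both $g(d+1)$ and $\min_\beta g(\beta)$ tend to $\sqrt{2/\pi}$. At $\beta=d+1$ the ratio in (15) therefore tends to $4/\pi$. For any $\beta$ we have $\beta-d-1\le sg$, so the ratio is at least $s^2g^2/(d+2sg)$. This increases with $g$, and so is at least $4/\pi-o(1)$. ∎

Finally we compare RLS with all other algorithms. Vovk [4] proved a lower bound with coefficient $d$ for bounded outputs on a specific input. The same coefficient applies here on every input satisfying (S).

**Theorem 9** *Assume (S). For every deterministic algorithm and every $N$, there are $u$ with $\|u\|\le\sigma$ and noise $|v_i|\le\sigma$ on which its loss is at least $\mathcal V^{(N)}+(d-o(1))\sigma^2\ln N$.*

**Proof:** Take $\sigma=1$, and fix $s\in(0,1)$ and a large $n$. Let $y_i=0$ for $i\le n$. Afterwards let $y_i=w_{i-1}^\top x_i+s\varepsilon_i$, with independent uniform signs. Choose $u=w_N=s\sum_{n<j\le N}\varepsilon_jP_jx_j$.

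Since $P_jx_jx_j^\top P_j\preceq P_{j-1}-P_j$, we have $\mathbb E\|u\|^2\le\operatorname{tr}P_n=O(1/n)$. Assumption (S) gives $\|x_i\|^4=o(i)$, so $\|u\|$ and $\max_{i\le n}|v_i|$ tend to zero in probability as $n\to\infty$. For $i>n$, the difference $v_i-s\varepsilon_i=(w_{i-1}-w_N)^\top x_i$ is a weighted sum of signs with variance at most $\chi_i=o(i^{-1/2})$. By Hoeffding's inequality, the probability that some such $|v_i|$ exceeds $1$ is at most $\sum_{i>n}2e^{-(1-s)^2/(2\chi_i)}$. For large fixed $n$ and every $N>n$, the data are thus admissible with probability above $1/2$.

If the algorithm predicts $w_{i-1}^\top x_i+\delta_i$, its loss exceeds that of RLS by at least $W=\sum_{i>n}(\delta_i^2-2s\varepsilon_i\delta_i)$. From $\cosh t\le e^{t^2/2}$ we get $\mathbb Ee^{-W/(2s^2)}\le1$, so $W\ge-2$ with probability above $1/2$. Some realization has both properties. On it, (4) and (5) give

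$$\mathcal L^{(N)}-\mathcal V^{(N)}\ge s^2\sum_{n<i\le N}h_i=(s^2d+o(1))\ln N.$$

Let $s\to1$. ∎

## 4. ILLUSTRATION AND CONCLUSIONS

We apply the bounds to three signals, with $\sigma=1$.

*White Gaussian input.* Feed independent standard Gaussian samples $s_i$ to a delay line with $d$ taps, and take $v_i=\operatorname{sign}s_i$. By (12), $w_i-u\to(\sqrt{2/\pi},0,\dots,0)$. Since $\max_{i\le N}s_i^2\sim2\ln N$ almost surely, $A\sim(4/\pi)\ln N$, and the last term of (1) is of order $d\ln^2N$. Theorem 7 gives $(\kappa+o(1))\ln N$ against all bounded noise, with $\kappa$ as in (15). For one tap, $\kappa\approx1.755$. By Theorem 9, no other algorithm can improve this coefficient by more than a factor $1+4/(\pi d)$.

*White binary input.* For independent uniform samples $\pm1$ we have $q=d$ and $M=dI$, so $\kappa=d$. The leading coefficient of RLS is then optimal among all algorithms.

*Quiet stretches followed by onsets.* Let $d=1$. In stage $k=1,2,\dots$, present $4^k$ pairs $(x,y)=(2^{-k},1)$ and then one pair $(1,0)$. On that last pair, $|\ell_i|\ge2^k/(\lambda+2k)$ and $h_i=1/(\lambda+2k)$. By (4), $\mathcal R^{(N)}=\Omega(N/\ln^3N)$, although all data lie in $[0,1]$ and the log-determinant is $O(\ln\ln N)$. So $A$ need not stay bounded on bounded data, contrary to a remark in [1]. Logarithmic regret requires a condition on the input, which Theorem 5 identifies.

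The constant $\kappa$ is unchanged by invertible linear maps of the input. The eigenvalue spread studied in [1] therefore affects only lower-order terms when $d$ is fixed. Any excess of $\kappa$ over $d$ comes from fluctuations of the whitened energy $q$.

In summary, the worst-case regret of RLS is now known exactly under energy constraints. Under amplitude constraints it is known up to a dimension factor and a transient on arbitrary inputs, and to first order on stationary inputs. We have not determined the best dependence on $d$ in Theorem 5, or the rate of convergence in Theorem 7.

## 5. REFERENCES

[1] K. Crammer, A. Kulesza, and M. Dredze, "New $\mathcal H^\infty$ bounds for the recursive least squares algorithm exploiting input structure," in *ICASSP*, 2012.

[2] B. Hassibi and T. Kailath, "$H^\infty$ bounds for least-squares estimators," *IEEE Trans. Automatic Control*, vol. 46, pp. 309–314, 2001.

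[3] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[4] V. Vovk, "Competitive on-line statistics," *International Statistical Review*, vol. 69, pp. 213–248, 2001.

[5] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Machine Learning*, vol. 43, pp. 211–246, 2001.

[6] E. Moroshko and K. Crammer, "Weighted last-step min-max algorithm with improved sub-logarithmic regret," arXiv:1301.6058, 2013.

[7] C.-F. Pai and Y. Zheng, "Online nonstochastic prediction: Logarithmic regret via predictive online least squares," arXiv:2605.04364, 2026.

[8] F. Zhdanov and Y. Kalnishkan, "An identity for kernel ridge regression," arXiv:1112.1390, 2011.

[9] U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "No-regret prediction in marginally stable systems," in *COLT*, 2020.

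[10] C. Z. Wei, "On predictive least squares principles," *Annals of Statistics*, vol. 20, pp. 1–42, 1992.

[11] W. Kotłowski, P. Grünwald, and S. de Rooij, "Following the flattened leader," in *COLT*, 2010.

[12] P. L. Bartlett, W. M. Koolen, A. Malek, E. Takimoto, and M. K. Warmuth, "Minimax fixed-design linear regression," in *COLT*, 2015.

[13] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems & Control Letters*, vol. 9, pp. 1–6, 1987.

[14] B. Muckenhoupt, "Hardy's inequality with weights," *Studia Mathematica*, vol. 44, pp. 31–38, 1972.

[15] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optimization Methods and Software*, vol. 9, pp. 141–160, 1998.

[16] L. Ljung, "Analysis of recursive stochastic algorithms," *IEEE Trans. Automatic Control*, vol. 22, pp. 551–575, 1977.

[17] G. Contreras, R. Iturriaga, G. P. Paternain, and M. Paternain, "Lagrangian graphs, minimizing measures and Mañé's critical values," *Geometric and Functional Analysis*, vol. 8, pp. 788–809, 1998.
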